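# Beyond the Selected Cell: Round-Optimal Personalized Federated ADMM with One-Bit Consensus

Claude

*Autonomous unpublished manuscript*

## Abstract

One-bit consensus couples personalized models only through the signs of their sketches, with a margin $\tau$. The known guarantee for FICO, an ADMM for this problem, bounds a squared KKT residual by $O(1/T)+O(N\sigma^2/b)$ after $T$ rounds of $N$ local steps with batch size $b$. It assumes bounded iterates, and its residual does not test the choice of the shared code. We change what the clients encode, keep the message size, and prove the bound $O(\ell\Delta/T+\sigma^2/(bN))$ for unbiased gradients. Here $\ell$ is the smoothness constant and $\Delta$ is the initial gap. No boundedness is assumed, and our residual tests the iterate against all codes. We then show that reducing this residual to $\varepsilon$ takes
$$\Theta\big(\min\{\ell\Delta/\varepsilon^2,\ \Delta/(\ell\tau^2)\}\big)$$
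communication rounds, up to an additive constant. The upper bound uses logarithmically longer uploads when $\varepsilon<\ell\tau$. The lower bound holds for all randomized first-order protocols, with messages of any length. Finally, we show that the original FICO vote fails on some pair of strongly convex quadratics for every fixed choice of parameters.

## 1 Introduction

Personalized federated learning lets clients cooperate while keeping different models. One inexpensive form of cooperation asks only that the sketches of these models have the same signs. The method pFed1BS (Cheng et al., 2026) encourages this agreement with a penalty and converges to a neighborhood of stationarity. FICO (Anonymous, 2026) makes it a constraint: all sketches must lie in one of $2^m$ cells, indexed by a shared binary code. Theorem 1 of the FICO paper bounds the average squared KKT residual by $c_0/T+c_1N_{\max}\bar\sigma^2/b$.

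That theorem has three limitations. It assumes almost surely bounded iterates, and a proximal parameter must exceed a threshold computed from those bounds. Its noise term increases with local work. Its residual also involves only the selected cell, so clients can make it small by keeping an arbitrary code and never communicating. This leads to our question: *how much communication is needed to make the code stationary together with the models?*

Results for a single machine address parts of the question. Huang et al. (2025) obtain $O(\varepsilon^{-4})$ sample complexity on a convex polyhedron without bounded iterates, which covers one fixed cell. Xu et al. (2019) allow nonconvex regularizers but need an exact proximal step, which here involves every client's uncompressed sketch. Huang et al. (2021) prove that limit points of an ADMM over a discrete set are fixed points of a projected gradient step, assuming bounded iterates in the inexact case. We use a quantitative form of their stationarity notion, which also appears in Beck and Eldar (2013).

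On the communication side, EF21 (Richtárik et al., 2021) compresses the difference between a vector and a running estimate of it. Its proximal extension assumes a convex regularizer (Fatkhullin et al., 2021). DRIVE (Vargaftik et al., 2021) shows that scaled signs have dimension-free relative error after a random rotation. Hanzely and Richtárik (2020) and Mishchenko et al. (2022) skip communication at random. Our algorithm uses all three devices. Round lower bounds for parameter consensus split a chain function between machines (Arjevani and Shamir, 2015; Patel et al., 2022), with the nonconvex chain due to Carmon et al. (2020). Those bounds rely on clients sharing parameter values. Our lower bound follows the same outline but needs a new chain, in which clients interact only through signs.

We call the resulting method *FICO with tracking* (FICO-T). Our contributions are the following.

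- **Stationarity across all cells without bounded iterates.** With FICO's message size, we bound a stronger residual by $O(\ell\Delta/T+\sigma^2/(bN))$. The parameters are explicit. The constant does not depend on the dimensions, the client weights, the margin or the batch size (Theorem 1).
- **Tight round complexity.** We prove matching upper and lower bounds for all margins and accuracies (Theorems 2 and 3). For a fixed margin, the number of rounds stays bounded as $\varepsilon\to0$.
- **Failure of the original vote.** No parameter choice based only on the smoothness constant, the sketch and the margin makes the original FICO converge (Theorem 4).

## 2 Problem Formulation

Client $k\in\{1,\dots,K\}$ has a loss $f_k:\mathbb R^d\to\mathbb R$ and a weight $p_k>0$, with $\sum_kp_k=1$. Capital letters collect client vectors as columns. For such matrices we always use
$$\langle U,V\rangle=\sum_kp_k\langle u_k,v_k\rangle,\qquad \|U\|^2=\langle U,U\rangle .$$
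In this inner product, $F(W)=\sum_kp_kf_k(w_k)$ has gradient $\nabla F(W)=[\nabla f_1(w_1),\dots,\nabla f_K(w_K)]$.

For a margin $\tau>0$ and a code $v\in\{-1,+1\}^m$, define the cell and the union of all cells by
$$\mathcal S_v=\{S\in\mathbb R^{m\times K}:v_js_{k,j}\ge\tau\text{ for all }k,j\},\qquad \mathcal S=\bigcup_v\mathcal S_v .$$
We write $\Pi_v$ for the projection onto $\mathcal S_v$, which acts entry by entry. Given a sketch $H\in\mathbb R^{m\times d}$ of full row rank, the one-bit consensus problem of Anonymous (2026) is
$$\min_{W,S}\ F(W)\quad\text{subject to}\quad HW=S\in\mathcal S. \tag{1}$$
After rescaling $H$ and $\tau$, we may assume $I\preceq HH^\top\preceq h^2I$. Put $P=(HH^\top)^{-1}H$ and let $Q=I-P^\top H$ be the projection onto $\ker H$. Then $\|P\|_{\rm op}\le1$ and $PH^\top=I$.

## 3 Proposed Method

### 3.1 ADMM Subproblems and the Code Update

The local subproblem and the dual update are those of FICO. Fix $\rho>0$ and $\beta,\eta\ge0$, and put $\alpha=\rho+\eta$. In iteration $t\ge1$, client $k$ obtains $w_k^t$ by taking $N_t$ mini-batch SGD steps from $w_k^{t-1}$ on
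$$\phi_k^t(w)=f_k(w)+\langle\lambda_k^{t-1},Hw\rangle+\frac\rho2\|Hw-s_k^{t-1}\|_2^2+\frac\beta2\|w-w_k^{t-1}\|_2^2 . \tag{2}$$
The clients then form the projection center $A^t$:
$$Y^t=\Lambda^{t-1}+\rho(HW^t-S^{t-1}),\qquad A^t=S^{t-1}+Y^t/\alpha . \tag{3}$$
Once $S^t$ has been chosen, they set
$$\Lambda^t=\Lambda^{t-1}+\rho(HW^t-S^t). \tag{4}$$

Let $\delta(a)=\frac\alpha2([\tau-a]_+^2-[\tau+a]_+^2)$. For a center $A$ and a current code $v$, the exact code update is
$$\text{flip }v_j\quad\Longleftrightarrow\quad v_j\sum_kp_k\,\delta(a_{k,j})>0 . \tag{5}$$
For $S\in\mathcal S$, define the set of proximal normals
$$\mathcal N^\alpha(S)=\Big\{U:\ \langle U,S'-S\rangle\le\frac\alpha2\|S'-S\|^2\ \text{ for all }S'\in\mathcal S\Big\}. \tag{6}$$
This set is closed and convex and contains $0$. The comparison point $S'$ ranges over all $2^m$ cells.

**Lemma 1.** *Let $v'$ result from (5), and put $S=\Pi_{v'}(A)$. Then $S$ is a nearest point of $\mathcal S$ to $A$, and $\alpha(A-S)\in\mathcal N^\alpha(S)$.*

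The first assertion is Lemma 1 of the FICO paper with zero switching penalty. Appendix D.1 gives the proof.

### 3.2 One-Bit Communication of the Projection Center

FICO approximates (5) by a vote with a threshold $\chi\ge0$, in which we include its tie tolerance:
$$\text{flip }v_j\quad\Longleftrightarrow\quad v_j\sum_kp_k\theta_k\operatorname{sign}\delta(a^t_{k,j})>\chi,\qquad\theta_k=\frac1m\sum_j|\delta(a_{k,j}^t)| . \tag{7}$$
It then sets $S^t=\Pi_{v^t}(A^t)$. The error of this vote need not vanish when the iterates stop moving.

FICO-T uses the same message format to maintain an estimate of $A^t$. Given $z\in\mathbb R^m$ and a shared random orthogonal matrix $O$, a client sends the $m$ signs of $Oz$ and the amplitude $\|Oz\|_1/m$. Both sides then compute
$$\mathcal Q(z)=\frac{\|Oz\|_1}{m}\,O^\top\operatorname{sign}(Oz).$$
Expanding the square gives $\|z-\mathcal Q(z)\|_2\le\|z\|_2$. Vargaftik et al. (2021) prove that
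$$\mathbb E\|z-\mathcal Q(z)\|_2^2\le\tfrac12\|z\|_2^2\qquad\text{for every }z \tag{8}$$
if $O$ is Haar distributed, or if $m$ is a power of two and $O$ is a randomized Hadamard transform. Either choice may be used. As in the FICO analysis, amplitudes are treated as exact scalars.

A shared coin makes each iteration a communication round with probability $1/M$, where $M\ge1$. Let $\hat A^{t-1}$ be the stored estimate, with $\hat A^0=S^0$. Define the prediction $\bar A^t$ and the number $J$ of messages per upload by
$$(\bar A^t,J)=\begin{cases}(\hat A^{t-1}+S^{t-1}-S^{t-2},\ 1),&M=1,\\ (\hat A^{t-1},\ \lceil2\log_2(64M)\rceil),&M>1,\end{cases} \tag{9}$$
where $S^{-1}=S^0$.

In a communication round, client $k$ starts from $a=\bar a_k^t$ and repeats $a\leftarrow a+\mathcal Q(a_k^t-a)$ a total of $J$ times with fresh rotations. It uploads the $J$ messages together. Call the resulting matrix $\tilde A^t$. The server applies (5) to $\tilde A^t$ and broadcasts $v^t$, and the parties set
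$$\hat A^t=\tilde A^t,\qquad S^t=\Pi_{v^t}(\tilde A^t). \tag{10}$$
In a silent iteration, $v^t=v^{t-1}$, $\hat A^t=\hat A^{t-1}$ and $S^t=\Pi_{v^t}(A^t)$.

For $M=1$, the server knows every $S^t$ by (10), so it can form the prediction. Each client then uploads $m$ bits and one scalar and receives $m$ bits per round, exactly as in FICO.

### 3.3 Algorithm

Appendix A lists the procedure. Compared with FICO, the server additionally stores $O(Km)$ numbers and learns approximations of the clients' sketches.

## 4 Theoretical Analysis

For $S\in\mathcal S$, define the *all-cell residual* $R=R(W,S,\Lambda)$ by
$$R^2=\ell^2\|HW-S\|^2+\|\nabla F(W)+H^\top\Lambda\|^2+\operatorname{dist}^2\big(\Lambda,\mathcal N^\alpha(S)\big). \tag{11}$$
The residual $r$ of the FICO paper omits the factor $\ell^2$ and uses the normal cone of the selected cell in place of $\mathcal N^\alpha(S)$. We write $R_t$ and $r_t$ for their values at iteration $t$.

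**Lemma 2 (Meaning of the residual).** *Let every $f_k$ be $\ell$-smooth.*

*(a) $r\le\max\{1,1/\ell\}\,R$.*

*(b) If $\alpha\ge\ell$, every global minimizer of (1) has a multiplier with $R=0$.*

*(c) The point $X=QW+P^\top S$ is feasible, and every feasible $X'$, in any cell, satisfies*
$$F(X')\ge F(X)-(2+h)R\,\|X'-X\|-\frac{\ell+\alpha h^2}{2}\|X'-X\|^2 .$$

Appendix B states the assumptions. There $\sigma^2/b$ bounds the variance of a mini-batch gradient, $\zeta$ bounds its bias, and $\Delta$ bounds the initial gap. One admissible choice is $\beta=4\ell$, $\rho=600\ell$ and $\eta=0$. A smaller $\alpha$ makes (11) more demanding, and the conditions in the FICO paper force $\alpha>680\ell$ when $\lambda_{\min}(HH^\top)=1$. Throughout, $C$ denotes a constant depending only on $h$ and $\alpha/\ell$, and $d_{\rm H}$ is the Hamming distance.

**Theorem 1 (Stationarity across all cells).** *Under Assumptions B1–B4, FICO-T with $M=1$ satisfies, for every $T\ge1$,*
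$$\sum_{t=1}^T\mathbb E\big[R_t^2+\ell^2\tau^2d_{\rm H}(v^t,v^{t-1})\big]\le C\Big(\ell\Delta+T\zeta^2+\frac{\sigma^2}{b}\sum_{t=1}^T\frac1{N_t}\Big). \tag{12}$$
*In particular, for unbiased gradients and $N_t=N$,*
$$\frac1T\sum_{t=1}^T\mathbb ER_t^2\le C\Big(\frac{\ell\Delta}{T}+\frac{\sigma^2}{bN}\Big). \tag{13}$$
*If $\zeta=0$ and $\sum_t\sigma^2/N_t<\infty$, then almost surely $R_t\to0$, the code changes finitely often, and every accumulation point has $R=0$.*

The FICO paper assumes only that the mean squared gradient error is at most $\bar\sigma^2/b$, which permits bias. In that setting we may take $\zeta^2=\sigma^2/b=\bar\sigma^2/b$. Then (12) gives the average bound $C(\ell\Delta/T+\bar\sigma^2/b)$, without the factor $N_{\max}$. For unbiased gradients, taking $N\ge T$ gives an $O(1/T)$ rate with any fixed batch size.

With $b=1$ and $\varepsilon\le\sigma$, (13) gives $\mathbb ER^2\le\varepsilon^2$ at a random iterate using $O(\ell\Delta\sigma^2/\varepsilon^4)$ samples per client. This is optimal in the worst case. Arjevani et al. (2023, Theorem 3) show that, for $\varepsilon$ below a constant multiple of $\sqrt{\ell\Delta}$, every randomized algorithm needs $\Omega(\ell\Delta\sigma^2/\varepsilon^4)$ unbiased gradients of variance $\sigma^2$ to reach $\mathbb E\|\nabla f\|_2\le\varepsilon$ on $\ell$-smooth functions with gap $\Delta$. Placing their function on $\ker H$, with one client, gives $R\ge\|\nabla f\|_2$.

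The next two theorems determine the number of rounds. Put
$$T_\star=\min\Big\{\frac{\ell\Delta}{\varepsilon^2},\ \frac{\Delta}{\ell\tau^2}\Big\}.$$

**Theorem 2 (Upper bound on rounds).** *Assume B1–B4, $\zeta=0$ and $0<\varepsilon^2\le\ell\Delta$. Run FICO-T with $M=\max\{1,\ell^2\tau^2/\varepsilon^2\}$ and with the step counts and stopping rule of Appendix C.2. With probability at least $2/3$, it returns a triple with $R\le\varepsilon$. It uses at most $C(1+T_\star)$ communication rounds and $C(b\ell\Delta/\varepsilon^2+\ell\Delta\sigma^2/\varepsilon^4)$ samples per client.*

Each upload is a single FICO-sized message if $\varepsilon\ge\ell\tau$. Otherwise it consists of $O(1+\log(\ell\tau/\varepsilon))$ such messages. For a fixed problem, the total number of messages is therefore $O(\log(1/\varepsilon))$ as $\varepsilon\to0$.

For the lower bound, a *protocol* alternates local phases with communication rounds. In a local phase, each client adaptively queries exact values and gradients of its own loss at arbitrary points. In a round, the parties may share everything they know. The output may depend on all information held after a final local phase.

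**Theorem 3 (Lower bound on rounds).** *There is $c>0$, depending only on $\alpha/\ell$, with the following property. Fix $\ell,\Delta,\tau,\varepsilon>0$ and a query budget $n_{\rm q}<\infty$. There is a distribution over instances satisfying B1 and B2, with $K=2$ and $H=I$, on which every randomized protocol with at most $n_{\rm q}$ queries and at most $cT_\star-3$ rounds attains $R\le\varepsilon$ with probability at most $1/10$.*

The last theorem explains why we changed the messages. It concerns the weaker residual $r_t$.

**Theorem 4 (Failure of the original vote).** *Let $K=m=d=2$, $H=I$ and $p_1=p_2=1/2$. Fix any $\tau,\rho>0$, any $\beta,\eta,\chi\ge0$, any step size and any bound on the number of local steps. There are two $3$-smooth, $\frac13$-strongly convex quadratics on which FICO, with exact gradients and any initialization, satisfies*
$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^Tr_t^2>0 .$$

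The proofs are in Appendix C.

## 5 Conclusion

Tracking the projection center lets one-bit consensus ADMM reach stationarity across all cells without any assumption on its iterates. The sample and round complexities are optimal in the worst case, and the margin caps the number of rounds at order $\Delta/(\ell\tau^2)$. The guarantee is a necessary optimality condition for (1), not global optimality. We have not optimized the constants or tested the method empirically. It remains open whether the logarithmic message length is needed when $\varepsilon<\ell\tau$.

## A Algorithm

**Algorithm 1 (FICO-T).** Start from $W^0$, $S^0\in\mathcal S_{v^0}$, $\Lambda^0=0$ and $\hat A^0=S^0$. For $t=1,2,\dots$:

1. Each client takes $N_t$ SGD steps of size $\gamma_t$ on (2) and computes its column of $A^t$ by (3).
2. The parties draw the shared rotations. They then draw a shared coin that shows heads with probability $1/M$.
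3. On heads, each client uploads its $J$ messages. The server forms $\tilde A^t$, applies (5) to $\tilde A^t$ and $v^{t-1}$, and broadcasts $v^t$. The parties apply (10).
4. On tails, they set $v^t=v^{t-1}$, $\hat A^t=\hat A^{t-1}$ and $S^t=\Pi_{v^t}(A^t)$.
5. Each client applies (4).

## B Assumptions for the Analysis

**Assumption B1 (Local objectives).** Each $f_k$ is bounded below and has an $\ell$-Lipschitz gradient, where $\ell>0$.

**Assumption B2 (Sketch and initialization).** All clients participate, and $I\preceq HH^\top\preceq h^2I$. The points $W^0$ and $S^0\in\mathcal S$ are deterministic, the server knows $S^0$, and
$$F(W^0)-\inf F+\ell\|HW^0-S^0\|^2\le\Delta,$$
where the infimum is unconstrained. The server knows $S^0$, for example, when the initial models come from a shared seed.

**Assumption B3 (Gradient errors).** Let $\nu$ be the matrix of mini-batch gradient errors at any local step, and let $\bar\nu$ be its conditional mean given the past. Then $\mathbb E\|\bar\nu\|^2\le\zeta^2$ and $\mathbb E\|\nu-\bar\nu\|^2\le\sigma^2/b$. Every rotation and coin is independent of the past.

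**Assumption B4 (Parameters).** We have $\beta=4\ell$, $\rho\ge100\ell$, $\eta\ge0$ and $\alpha=\rho+\eta\ge600\ell$. With $\kappa=5+\rho h^2/\ell$, the step counts are deterministic and
$$N_t\ge N_{\min}:=\lceil\kappa\log(1+2\kappa)\rceil,\qquad\gamma_t=\frac{\log(1+2\kappa)}{\ell N_t}.$$

## C Stationarity Theorems and Proofs

We first derive Theorems 1 and 2 from Lemma 3, and Theorem 3 from Lemma 4. Theorem 4 is proved directly. Appendix D proves the lemmas. Lemma 3 rests on Lemmas 1, 5 and 6, which are independent of one another.

In the proofs of Theorems 1 and 2 and of Lemmas 3, 5 and 6, we take $\ell=1$. This normalization divides $f_k,\Lambda,\rho,\beta,\eta,\sigma,\zeta,\Delta,\varepsilon$ and $R$ by $\ell$, multiplies $\gamma_t$ by $\ell$, and leaves $W^t,S^t,v^t$ unchanged.

### C.1 Stationarity across All Cells

For a sequence $(U^t)$, write
$$DU^t=U^t-U^{t-1},\qquad \|U\|_T^2=\sum_{t=1}^T\mathbb E\|U^t\|^2 .$$
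Because the rotations precede the coin, $\tilde A^t$ is defined in every iteration. Let $\tilde v^t,\tilde S^t,\tilde\Lambda^t,\tilde R_t$ be the values that iteration $t$ would produce on heads. Define
$$G^t=HW^t-S^{t-1},\qquad E^t=\nabla F(W^t)+H^\top Y^t+4DW^t,\qquad Z^t=\tilde A^t-A^t. \tag{C.1}$$
The columns of $E^t$ are the terminal local gradients $\nabla\phi_k^t(w_k^t)$. Finally, put
$$\omega_t=\zeta^2+\frac{\sigma^2}{bN_t},\qquad\Xi^2=\Delta+\sum_{t=1}^T\omega_t,$$
$$V_t=\|DW^t\|+\|DS^t\|+\|G^t\|+\|E^t\|+\|Z^t\| .$$

**Lemma 3 (Descent and residual bounds).** *Under B1–B4, for every $M\ge1$,*
$$\sum_{t=1}^T\mathbb EV_t^2\le C\,\Xi^2,\qquad \tilde R_t\le C\big(V_t+\|\tilde S^t-S^t\|\big).$$

*Proof of Theorem 1.* **Step 1: Sum the residuals.** For $M=1$ we have $\tilde S^t=S^t$ and $\tilde R_t=R_t$. A flip moves the corresponding entry of every column of $S$ by at least $2\tau$, so
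$$4\tau^2d_{\rm H}(v^t,v^{t-1})\le\|DS^t\|^2 . \tag{C.2}$$
Lemma 3 now gives (12) and (13).

**Step 2: Pass to the limit.** Under the summability condition, the right side of (12) is bounded in $T$. Hence $\sum_tR_t^2$ and $\sum_td_{\rm H}(v^t,v^{t-1})$ are almost surely finite. Choose $U^t\in\mathcal N^\alpha(S^t)$ with $\|U^t-\Lambda^t\|\le R_t$. The set $\mathcal S$ is closed, and each inequality in (6) passes to the limit along a convergent subsequence. The other two terms of (11) are continuous. Thus every accumulation point has $R=0$. ∎

### C.2 Upper Bound on Rounds

For a sufficiently large constant $C_1$, depending only on $h$ and $\alpha/\ell$, take
$$T=\lceil C_1\ell\Delta/\varepsilon^2\rceil,\qquad N_t=N=\max\{N_{\min},\lceil T\sigma^2/(b\ell\Delta)\rceil\}.$$
Draw $t_*$ independently and uniformly from $\{1,\dots,T\}$. Force heads in iteration $t_*$ and return its result. Abort if more than $10T/M$ earlier iterations call for communication.

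*Proof of Theorem 2.* Couple this run with the unforced run of $T$ iterations. Unless it aborts, its output has residual $\tilde R_{t_*}$. The choice of $N$ gives $\Xi^2\le2\Delta$, so Lemma 3 yields
$$\mathbb EV_{t_*}^2\le C\varepsilon^2/C_1 . \tag{C.3}$$

**Step 1: Control the forced round.** If $M=1$, then $\tilde S^t=S^t$. Suppose $M=\tau^2/\varepsilon^2>1$. The coin is independent of $(\tilde v^t,v^{t-1})$, so (C.2) gives
$$\Pr(\tilde v^t\ne v^{t-1})=M\Pr(v^t\ne v^{t-1})\le\frac{\mathbb E\|DS^t\|^2}{4\varepsilon^2}.$$
By (C.3), the probability at $t=t_*$ is at most $1/10$ for large $C_1$. When $\tilde v^t=v^{t-1}$, nonexpansiveness of $\Pi_{v^{t-1}}$ gives $\|\tilde S^t-S^t\|\le\|Z^t\|$. Thus, for either value of $M$, we have $\tilde R_{t_*}\le CV_{t_*}$ with probability at least $9/10$.

**Step 2: Count failures and costs.** By (C.3) and Markov's inequality, $\Pr(CV_{t_*}>\varepsilon)\le1/10$ for large $C_1$. The expected number of heads is $T/M$, so the run aborts with probability at most $1/10$. The success probability is therefore at least $7/10$.

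The number of rounds is at most $1+10T/M\le C(1+T_\star)$. The number of samples per client is $bNT\le b(N_{\min}+1)T+T^2\sigma^2/\Delta$, which has the stated order. ∎

### C.3 Lower Bound on Rounds

We first construct an instance for a margin $\tau\le1$ and a parameter $\alpha_0>0$ in (6), and rescale it afterwards. Put
$$L=11000+3000\alpha_0,\qquad\mu=\frac1{20L^2}.$$
Take $H=I$ and $p_1=p_2=1/2$. Split the coordinates into $B$ blocks of length $n$. Client 1 *owns* the odd blocks and client 2 owns the even blocks. Let $y_i\in\mathbb R^n$ be the owner's copy of block $i$, and let $x_i$ be the other client's copy. Block $i$ has a hidden index $j_i\in\{1,\dots,n\}$.

Define
$$g(y)=\frac\mu2\|y+L\mathbf 1\|_2^2+\frac12\sum_j[y_j+L/4]_+^2,\qquad u(z)=2+\arctan(z/L),$$
$$\psi(z)=\begin{cases}\frac12(z+3)^2,&z\le-2,\\ 1-\frac12(z+1)^2,&-2\le z\le0,\\ \frac12(z-1)^2,&z\ge0.\end{cases}$$
The hidden indices enter through
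$$c_i=-L\mathbf 1+2Le_{j_i},\qquad\mathcal K_i=\{x:x_{j_i}=1,\ x_j\le0\text{ for }j\ne j_i\},$$
$$\Gamma_i=\big[1-4\operatorname{dist}^2(x_i,\mathcal K_i)\big]_+^2,\qquad\Gamma_0=1,$$
$$\Phi_i=-L^2\big[2-\|y_i-c_i\|_2^2/L^2\big]_+^2-\Gamma_{i-1}\,u(y_{i,j_i}).$$
The owner of block $i$ holds both variables of $\Phi_i$, namely $x_{i-1}$ and $y_i$. The losses are
$$f_k=\sum_{i\text{ owned by }k}\big(g(y_i)+\Phi_i\big)+\sum_{i\text{ not owned by }k}\ \sum_j\psi(x_{i,j}).$$
The starting point $W^0=S^0$ has $y_i=-L\mathbf 1$ and $x_i=-3\cdot\mathbf 1$.

The construction passes a signal from block to block. Once $\Gamma_{i-1}$ is active, a weak force moves $y_i$ toward the hidden well at $c_i$. The well then pulls hard enough to flip bit $j_i$. This moves the other client's copy and activates $\Gamma_i$.

**Lemma 4 (Hard instance).** *The losses are $\ell_0$-smooth for an absolute constant $\ell_0$, and $F(W^0)-\inf F\le4L^2B$. Suppose $S\in\mathcal S_v$ satisfies*
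$$\operatorname{dist}\big(-\nabla F(S),\mathcal N^{\alpha_0}(S)\big)\le\mu/2. \tag{C.4}$$
*Then, in every block $i$, the code $v$ equals $+1$ at $j_i$ and $-1$ elsewhere.*

*Proof of Theorem 3.* Draw the $j_i$ independently and uniformly, with $n=10(2Bn_{\rm q}+1)$. Condition on the protocol's randomness, and suppose it uses at most $B-2$ rounds. It then has at most $B-1$ local phases.

**Step 1: Bound what one query reveals.** For $i\ge2$, the value and gradient of $\Phi_i$ vanish unless
$$\|y_i-c_i\|_2<\sqrt2L\qquad\text{or}\qquad\operatorname{dist}(x_{i-1},\mathcal K_{i-1})<1/2 .$$
The possible centers $c_i$ are $2\sqrt2L$ apart, and the possible sets $\mathcal K_{i-1}$ are $\sqrt2$ apart. At a fixed point, each condition therefore holds for at most one value of its hidden index. A query independent of $(j_{i-1},j_i)$ thus detects $\Phi_i$ with probability at most $2/n$.

**Step 2: Truncate the oracle.** Consider a modified run in which queries in phase $t$ are answered with all $\Phi_i$, $i>t$, omitted. By induction, all information available before phase $t$ depends only on $j_1,\dots,j_{t-1}$.

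During phase $t$, the queries of the owner of block $t$ depend only on $j_1,\dots,j_t$, and its omitted terms have $i\ge t+2$. The other client's queries depend only on $j_1,\dots,j_{t-1}$, and its omitted terms have $i\ge t+1$. So every query is independent of the indices in each term omitted from its answer. By Step 1, the modified and true runs differ with probability at most $2Bn_{\rm q}/n$.

The modified output is independent of $j_B$. By Lemma 4, the true output satisfies (C.4) with probability at most $(2Bn_{\rm q}+1)/n=1/10$.

**Step 3: Rescale.** For general parameters, put
$$\alpha_0=\frac{\alpha\ell_0}{\ell},\qquad a=\max\Big\{\tau,\frac{4\ell_0\varepsilon}{\mu\ell}\Big\},\qquad B=\Big\lfloor\frac{\ell_0\Delta}{4L^2\ell a^2}\Big\rfloor .$$
Use the losses $(\ell a^2/\ell_0)f_k(w/a)$ and multiply the starting point by $a$. These losses are $\ell$-smooth and have gap at most $\Delta$. In the variable $w/a$, the margin is $\tau/a\le1$, gradients are divided by $\ell a/\ell_0$, and $\alpha$ becomes $\alpha_0$.

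If $R(W,S,\Lambda)\le\varepsilon$, then
$$\operatorname{dist}(-\nabla F(S),\mathcal N^\alpha(S))\le\ell\|W-S\|+\|\nabla F(W)+\Lambda\|+\operatorname{dist}(\Lambda,\mathcal N^\alpha(S))\le\sqrt3\,\varepsilon .$$
By the choice of $a$, this implies (C.4) in the rescaled variable. Finally, $B-2\ge cT_\star-3$ for a constant $c>0$ depending only on $\alpha/\ell$. If $B<2$, the assertion is vacuous. ∎

### C.4 Failure of the Original Vote

*Proof of Theorem 4.* For a large number $L$, let
$$f_1(x,y)=\tfrac12(x-L)^2+\tfrac12(x+y-2L)^2,\qquad f_2(x,y)=f_1(-x,y).$$
Both Hessians have eigenvalues $(3\pm\sqrt5)/2\in(1/3,3)$. Each cell has a unique KKT triple $(S^\star,S^\star,\Lambda^\star)$, with $\Lambda^\star=-\nabla F(S^\star)$. Its projection center is $A^\star=S^\star+\Lambda^\star/\alpha$.

**Step 1: Every KKT triple triggers a flip.** In the cell $(+,+)$, the two minimizers are $(L,L)$ and $(\tau,2L+\tau)$. Their centers are
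$$a_1=(L,L),\qquad a_2=\big(\tau-(L+\tau)/\alpha,\ 2L+\tau\big).$$
For large $L$, client 2 votes to flip the first bit and client 1 votes to keep it. The amplitudes satisfy $\theta_1=\frac\alpha2(L+\tau)^2$ and $\theta_2\ge\alpha(L+\tau)^2$. The vote in (7) is therefore at least $\frac\alpha4(L+\tau)^2$, which exceeds $\chi$ for large $L$.

In the cell $(+,-)$, the minimizers are $((3L+\tau)/2,-\tau)$ and $(\tau,-\tau)$. Their gradients are $(0,-(L+\tau)/2)$ and $(3(L+\tau),-2(L+\tau))$. The second entries of both centers tend to $+\infty$ with $L$. Both clients then vote to flip the second bit, and the vote exceeds $\chi$.

The other two cells follow by symmetry. Fix $L$ so large that all four votes are strict and no entry of any center is zero.

**Step 2: Exclude two consecutive small residuals.** Suppose $r_t+r_{t+1}\to0$ along a subsequence, on which we may take $v^t$ constant. The distance from $-\nabla F(S^t)$ to the normal cone of the cell at $S^t$ tends to zero. Strong convexity gives $S^t\to S^\star$, and hence $W^t\to S^\star$ and $\Lambda^t\to\Lambda^\star$.

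The gradients of the next local objectives at $W^t$ therefore tend to zero. The number of local steps is bounded, so $W^{t+1}\to S^\star$ and $A^{t+1}\to A^\star$. By Step 1, a bit flips at all sufficiently late times in the subsequence. Thus
$$r_{t+1}\ge\|W^{t+1}-S^{t+1}\|\ge2\tau-o(1),$$
a contradiction. It follows that $\liminf_t(r_t+r_{t+1})>0$, which proves the theorem. ∎

## D Supporting Lemmas and Proofs

### D.1 The Code Update and the Residual

*Proof of Lemma 1.* We have $\operatorname{dist}^2(A,\mathcal S_v)=\sum_j\sum_kp_k[\tau-v_ja_{k,j}]_+^2$. Rule (5) minimizes each summand over $v_j$, so $S$ is a nearest point. For $S'\in\mathcal S$, expanding $\|S-A\|^2\le\|S'-A\|^2$ gives $\langle A-S,S'-S\rangle\le\frac12\|S'-S\|^2$. ∎

*Proof of Lemma 2.* (a) Let $U\in\mathcal N^\alpha(S)$ and let $S'$ lie in the cell of $S$. Apply (6) to $S+\theta(S'-S)$, divide by $\theta$, and let $\theta\downarrow0$. This gives $\langle U,S'-S\rangle\le0$. Hence $\mathcal N^\alpha(S)$ is contained in the normal cone of the cell.

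(b) At a global minimizer, $Q\nabla F(W)=0$. So $\Lambda=-P\nabla F(W)$ satisfies $\nabla F(W)+H^\top\Lambda=0$. For $S'\in\mathcal S$, the point $W'=W+P^\top(S'-S)$ is feasible, and
$$0\le F(W')-F(W)\le-\langle\Lambda,S'-S\rangle+\tfrac\ell2\|S'-S\|^2 .$$

(c) We have $HX=S$ and $\|X-W\|\le\|HW-S\|$. Let $U$ be the point of $\mathcal N^\alpha(S)$ nearest to $\Lambda$. Then $\|\nabla F(X)+H^\top U\|\le(2+h)R$, and (6) gives $\langle H^\top U,X'-X\rangle\le\frac{\alpha h^2}2\|X'-X\|^2$. Insert both bounds into $F(X')\ge F(X)+\langle\nabla F(X),X'-X\rangle-\frac\ell2\|X'-X\|^2$. ∎

### D.2 Descent and Residual Bounds

All iterates have finite second moments, by induction. Indeed, a local step is a Lipschitz map plus a square-integrable error, and compression does not increase the prediction error. Moreover, $S^t$ is a nearest point to $\tilde A^t$ or $A^t$ in a set containing $S^{t-1}$. All norms below are therefore finite.

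Set $W^{-1}=W^0$, $S^{-1}=S^0$, $Y^0=0$ and $A^0=S^0$. Then (C.1) also defines $G^0$ and $E^0=\nabla F(W^0)$. Smoothness and B2 give
$$\|E^0\|^2\le2(F(W^0)-\inf F)\le2\Delta,\qquad\|G^0\|^2\le\Delta. \tag{D.1}$$
We use two estimates, proved in Appendices D.3 and D.4.

**Lemma 5 (Local error).** $\|E\|_T\le\frac12\|DW\|_T+C\big(\sum_{t=1}^T\omega_t\big)^{1/2}$.

**Lemma 6 (Tracking error).** $\alpha\|Z\|_T\le\frac52\|DY\|_T+\frac\alpha{16}\|DS\|_T$.

*Proof of Lemma 3.* **Step 1: Derive the identities.** By (3) and (4), $\Lambda^t=Y^t-\rho DS^t$ for $t\ge0$. By (C.1),
$$Y^t=P\big(E^t-\nabla F(W^t)-4DW^t\big),\qquad t\ge0. \tag{D.2}$$
For $t\ge1$, the definitions also give
$$G^t=DS^{t-1}+DY^t/\rho,\qquad HDW^t=G^t-G^{t-1}+DS^{t-1}. \tag{D.3}$$

**Step 2: Reduce all errors to two quantities.** Put
$$x=\|QDW\|_T,\qquad y=\|DS\|_T,\qquad w=\|DW\|_T,\qquad\xi=x+3y .$$
For numbers, write $a\preccurlyeq a'$ when $a\le a'+C\Xi$. Shifting a sequence back by one index increases its norm by at most the norm of its term at $t=0$. These terms are zero or bounded by (D.1).

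Take differences in (D.2) and use smoothness and Lemma 5:
$$\|DY\|_T\preccurlyeq2\|E\|_T+9w\preccurlyeq10w .$$
Since $\rho\ge100$, (D.3) gives $\|G\|_T\preccurlyeq y+w/10$ and $\|HDW\|_T\preccurlyeq3y+w/5$. Also $w\le x+\|HDW\|_T$, because $DW^t=QDW^t+P^\top HDW^t$. Solving for $w$ and applying Lemmas 5 and 6, we obtain
$$\begin{gathered}w\preccurlyeq\tfrac54\xi,\qquad\|E\|_T\preccurlyeq\tfrac58\xi,\qquad\|G\|_T\preccurlyeq y+\tfrac18\xi,\\ \|HDW\|_T\preccurlyeq3y+\tfrac14\xi,\qquad\alpha\|Z\|_T\preccurlyeq\tfrac{125}4\xi+\tfrac\alpha{16}y .\end{gathered} \tag{D.4}$$

**Step 3: Prove descent along feasible points.** Let $X^t=QW^t+P^\top S^t$. The value $F(X^t)$ is bounded below regardless of the multipliers, which is why we need no bound on the iterates. We have
$$DX^t=QDW^t+P^\top DS^t,\quad X^t-W^t=P^\top(DS^t-G^t),\quad W^t-X^{t-1}=QDW^t+P^\top G^t,$$
and the ranges of $Q$ and $P^\top$ are orthogonal. The upper and lower smoothness bounds at $W^t$ give
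$$F(X^t)-F(X^{t-1})\le\langle\nabla F(W^t),DX^t\rangle+\tfrac12\|QDW^t\|^2+\big(\|G^t\|+\|DS^t\|\big)^2 .$$
By (C.1) and $HDX^t=DS^t$,
$$\langle\nabla F(W^t),DX^t\rangle\le\|E^t\|\|DX^t\|-\langle Y^t,DS^t\rangle-4\|QDW^t\|^2+4\|HDW^t\|\|DS^t\| .$$

On heads, Lemma 1 gives $\|S^t-\tilde A^t\|\le\|S^{t-1}-\tilde A^t\|$. Expanding this with $\tilde A^t-S^{t-1}=Y^t/\alpha+Z^t$ yields
$$\langle Y^t,DS^t\rangle\ge\tfrac\alpha2\|DS^t\|^2-\alpha\|Z^t\|\|DS^t\| .$$
On tails, the same argument with $A^t$ gives this inequality without its last term. In both cases,
$$\begin{aligned}F(X^t)-F(X^{t-1})\le{}&-\tfrac72\|QDW^t\|^2-\tfrac\alpha2\|DS^t\|^2+\|E^t\|\big(\|QDW^t\|+\|DS^t\|\big)\\&+\big(\alpha\|Z^t\|+4\|HDW^t\|\big)\|DS^t\|+\big(\|G^t\|+\|DS^t\|\big)^2 .\end{aligned} \tag{D.5}$$

**Step 4: Telescope and absorb the errors.** By (D.1) and B2,
$$F(X^0)-\inf F\le F(W^0)-\inf F+\tfrac12\|E^0\|^2+\|G^0\|^2\le2\Delta .$$
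Sum (D.5), take expectations, and apply Cauchy–Schwarz and (D.4):
$$\tfrac72x^2+\tfrac{7\alpha}{16}y^2\le\tfrac58\xi(x+y)+\tfrac{125}4\xi y+(12y+\xi)y+\big(2y+\tfrac18\xi\big)^2+C\Xi(x+y+\Xi).$$
With $\xi=x+3y$, the first four terms on the right total at most
$$\tfrac34x^2+36xy+117y^2\le\tfrac{13}4x^2+247y^2,$$
where we used $36xy\le\frac52x^2+130y^2$. Since $7\alpha/16>262$,
$$\tfrac14x^2+15y^2\le C\Xi(x+y+\Xi).$$
Hence $x+y\le C\Xi$. Together with (D.4), this proves the first claim.

**Step 5: Bound the residual.** Put $\tilde D=\tilde S^t-S^{t-1}$, so that $\tilde\Lambda^t=Y^t-\rho\tilde D$. By Lemma 1,
$$U=\alpha(\tilde A^t-\tilde S^t)=Y^t+\alpha Z^t-\alpha\tilde D\in\mathcal N^\alpha(\tilde S^t).$$
The three terms of (11) are controlled by
$$HW^t-\tilde S^t=G^t-\tilde D,\qquad\nabla F(W^t)+H^\top\tilde\Lambda^t=E^t-4DW^t-\rho H^\top\tilde D,\qquad\tilde\Lambda^t-U=\eta\tilde D-\alpha Z^t .$$
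Since $\|\tilde D\|\le\|DS^t\|+\|\tilde S^t-S^t\|$, the second claim follows. ∎

### D.3 Local SGD Error Bounds

*Proof of Lemma 5.* Fix $t$ and write $\gamma=\gamma_t$ and $N=N_t$. Each $\phi_k^t$ is $3$-strongly convex and $\kappa$-smooth. Since $\gamma\le1/\kappa$, an exact gradient step is $(1-3\gamma)$-Lipschitz.

Let $W_\star$ collect the minimizers of the $\phi_k^t$. It is determined before the local steps begin. Let $e_i^2$ be the expected squared distance to $W_\star$ after $i$ steps. The centered gradient error has conditional mean zero, so its cross term vanishes. Young's inequality applied to the bias gives
$$e_{i+1}^2\le(1-3\gamma)e_i^2+\frac\gamma3\zeta^2+\frac{\gamma^2\sigma^2}b .$$
Because $\gamma N=\log(1+2\kappa)$,
$$e_N^2\le(1+2\kappa)^{-3}e_0^2+\frac{\zeta^2}9+\frac{\gamma\sigma^2}{3b},\qquad\text{so}\qquad e_N\le\frac{e_0}{1+2\kappa}+C\sqrt{\omega_t}.$$
Substitute $e_0\le e_N+(\mathbb E\|DW^t\|^2)^{1/2}$ and rearrange. Smoothness of the local objectives then gives
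$$(\mathbb E\|E^t\|^2)^{1/2}\le\kappa e_N\le\tfrac12(\mathbb E\|DW^t\|^2)^{1/2}+C\sqrt{\omega_t}.$$
Minkowski's inequality over $t$ finishes the proof. ∎

### D.4 Tracking Error Control

*Proof of Lemma 6.* Let $U^t=A^t-\bar A^t$. Applying (8) conditionally $J$ times gives $\mathbb E\|Z^t\|^2\le2^{-J}\mathbb E\|U^t\|^2$. The stored estimate equals $\tilde A^t$ on heads and $\bar A^t$ on tails. Therefore
$$\mathbb E\|A^t-\hat A^t\|^2\le\Big(1-\frac1{2M}\Big)\mathbb E\|U^t\|^2 .$$
By (3), $DA^t=DS^{t-1}+DY^t/\alpha$. So (9) gives
$$U^t=(A^{t-1}-\hat A^{t-1})+DY^t/\alpha+\mathbf 1_{\{M>1\}}DS^{t-1}.$$
Since $A^0=\hat A^0$ and $DS^0=0$, Minkowski's inequality yields
$$\|Z\|_T\le\frac{2^{-J/2}}{1-\sqrt{1-1/(2M)}}\Big(\frac{\|DY\|_T}{\alpha}+\mathbf 1_{\{M>1\}}\|DS\|_T\Big).$$
For $M=J=1$, the prefactor is $1+\sqrt2<5/2$. For $M>1$, it is at most $4M\cdot2^{-J/2}\le1/16$. ∎

### D.5 Stationary Points of the Hard Instance

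*Proof of Lemma 4.* **Step 1: Check smoothness and the gap.** The functions $g$ and $\psi$ are $2$-smooth. The first term of $\Phi_i$ is a translate of $L^2q(\cdot/L)$, where $q(z)=-[2-\|z\|_2^2]_+^2$ is $16$-smooth in every dimension.

With $z=x_i-\operatorname{proj}_{\mathcal K_i}(x_i)$, which is a $1$-Lipschitz function of $x_i$,
$$\nabla\Gamma_i=-16\,[1-4\|z\|_2^2]_+\,z . \tag{D.6}$$
This gradient has norm at most $8$ and an absolute Lipschitz constant. Also $0\le\Gamma_i\le1$, $0<u<4$ and $|u'|,|u''|\le1$. Hence $\Phi_i$ is smooth with an absolute constant. Different $\Phi_i$ involve disjoint variables, so $\ell_0$ is absolute.

The functions $g$ and $\psi$ are nonnegative and vanish at the starting point. Since $-4L^2-4\le\Phi_i\le0$ and both weights are $1/2$, the gap is at most $4L^2B$.

Now assume (C.4). By (6), every $S'\in\mathcal S$ satisfies
$$\langle\nabla F(S),S'-S\rangle\ge-\tfrac{\alpha_0}2\|S'-S\|^2-\tfrac\mu2\|S'-S\| . \tag{D.7}$$
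The quadratic term can be dropped when $S'\in\mathcal S_v$, by the proof of Lemma 2(a). In particular, any displacement $z$ of one client that stays in the cell satisfies
$$\langle\nabla f_k(s_k),z\rangle\ge-\mu\|z\|_2 . \tag{D.8}$$

We prove by induction on $i$ that block $i$ has the asserted code and $\Gamma_i\ge1/2$. Assume $\Gamma_{i-1}\ge1/2$. Drop the block index from $x$, $y$, $c$ and $v$. Let $\partial_{x_j}$ and $\partial_{y_j}$ denote partial derivatives of the loss of the client holding that variable. Put $\vartheta=4[2-\|y-c\|_2^2/L^2]_+$.

**Step 2: Bound the force on the owner's coordinates.** By (D.6), $|\partial_{x_j}-\psi'(x_j)|\le32$. If $|x_j|>37$, moving $x_j$ slightly toward zero would violate (D.8). Hence $|x_j|\le37$ and $|\partial_{x_j}|\le68$.

We claim that
$$v_j\,\partial_{y_j}<L/4\qquad\text{for every }j. \tag{D.9}$$
Otherwise (D.8) forces $|y_j|=\tau$. Form $S'$ by replacing both $x_j$ and $y_j$ with $-v_j$. It is feasible because $\tau\le1$. The entry $y_j$ moves by $1+\tau\in[1,2]$, and $x_j$ moves by at most $38$. Thus
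$$\langle\nabla F(S),S'-S\rangle\le-L/8+1292,\qquad\|S'-S\|^2\le724 .$$
Then (D.7) gives $L/8\le1319+362\alpha_0$, contradicting the choice of $L$.

**Step 3: Determine the other bits.** For $j\ne j_i$,
$$\partial_{y_j}=(\mu+\vartheta)(y_j+L)+[y_j+L/4]_+ .$$
If $v_j=+1$, this is at least $L/4$, contrary to (D.9). So $v_j=-1$ for all $j\ne j_i$.

Let $z$ be the displacement that moves all these $y_j$ to $-L$. It stays in the cell, and its inner product with the gradient is at most $-\mu\|z\|_2^2$. By (D.8),
$$\sum_{j\ne j_i}(y_j+L)^2\le1 . \tag{D.10}$$

**Step 4: Determine the hidden bit.** Suppose $v_{j_i}=-1$, and write $s=y_{j_i}<0$. Then
$$\partial_{y_{j_i}}=\big(\mu(s+L)-\Gamma_{i-1}u'(s)\big)+[s+L/4]_++\vartheta(s-L).$$
The first term is at most $-1/(20L)$. For $s<-2L$ this is immediate. For $-2L\le s<0$ it follows from $u'(s)\ge1/(5L)$ and $\Gamma_{i-1}\ge1/2$.

If $s\le-L/4$, the derivative is at most $-1/(20L)<-\mu$. Increasing $s$ slightly then violates (D.8).

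If $-L/4<s<0$, then (D.10) gives $\|y-c\|_2^2\le25L^2/16+1\le7L^2/4$, so $\vartheta\ge1$. The derivative is then at most $L/4-L$, which violates (D.9). Hence $v_{j_i}=+1$.

**Step 5: Activate the next block.** By Steps 3 and 4, $x_{j_i}>0$ and all other entries of $x$ are negative. Therefore $\operatorname{dist}(x,\mathcal K_i)=|x_{j_i}-1|$. By the definition of $\psi$ and (D.6), $\partial_{x_{j_i}}$ equals $x_{j_i}-1$ times a factor that is at least one.

Moving $x_{j_i}$ to $1$ stays in the cell, so (D.8) gives $|x_{j_i}-1|\le\mu$. Thus $\Gamma_i\ge(1-4\mu^2)^2\ge1/2$, which completes the induction. ∎
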